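\documentclass{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\numberwithin{equation}{section}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\Natural}{\mathbb{N}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Da}{\mathcal{D}_A}
\newcommand{\Dp}{\mathcal{D}_P}
\newcommand{\Di}{\mathcal{D}_I}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\bPhi}{\bar{\Phi}}
\newcommand{\bPhiInv}{\bar{\Phi}^{-1}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}

\title{When the Inspector Cherry-picks Too}
\author{Claude}
\date{Autonomous unpublished manuscript}

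\begin{document}
\maketitle

\begin{abstract}
A reporter who shows an algorithm on $n$ out of $N$ datasets can make a nonexistent improvement look significant.
Komiyama and Maehara proposed checking the report against the sample of an unbiased inspector.
We ask what happens when the inspector is just as biased in the opposite direction, and the reader does not know $N$.
We show that the ordinary $z$-test and Wilcoxon signed rank test on the $2n$ selected results keep their level for all $n$ and $N$, with no correction.
We then find the smallest normal mean that any valid test can detect. Its order is $N^{-1/2}+n^{-1}\log^{-1/2}(e+N/n^2)$, whereas $2n$ unbiased results detect only $n^{-1/2}$.
This rate is attained by a distribution-free test that knows neither $N$ nor the variance.
In particular, about $\sqrt N$ cherry-picked results are necessary and sufficient to match the detection rate of all $N$.
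\end{abstract}

\section{Introduction}

An empirical comparison of two learning algorithms usually rests on a small part of the available datasets, and its conclusion can change with the part that is chosen \cite{lottery}.
The choice is typically made by the author of one of the algorithms.
A reader can rerun the experiments in the paper, but has no way of knowing how many were left out.

Komiyama and Maehara \cite{km} modeled this situation by a reporter who publishes $n$ of $N$ independent normal improvements.
They showed that the standard $p$-value fails, and offered two remedies.
The first is a conservative $p$-value, which requires $N$ and the variance and has little power.
The second is an inspector who draws $n$ unbiased results after the report, which works for improvements of order $n^{-1/2}$.
They left a nonparametric version, and the Wilcoxon test in particular, for future work.

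The second remedy requires the reader to trust the inspector.
However, the person most willing to check a claim is often a competitor, whose selection is as invisible as that of the reporter.
In this paper we let the inspector search the same collection of datasets for whatever hurts the claim most.
The reader trusts the selection of neither party.
It turns out that such a reader can do much better than one who receives unbiased samples from both.

\paragraph{Contributions:} We answer the following questions.
\begin{itemize}
\item \textbf{Do opposite biases cancel?}
For the $z$-test and the Wilcoxon test they do: the textbook critical values are valid for every $n$ and $N$ (Section \ref{sec_classical}).
For the Wilcoxon test this needs more than symmetry, since other monotone signed rank tests can have up to twice their nominal size.
The Wilcoxon test also gains power. It detects improvements of order $(n\log(N/n))^{-1/2}$, which is optimal among monotone tests that look only at the values.

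\item \textbf{Can the reader put cherry-picking to use?}
In Section \ref{sec_race} we give a test that makes the two parties compete to find sets of datasets satisfying public random conditions.
It is valid in finite samples under all continuous symmetric distributions, and it detects improvements of order
\begin{equation}\label{eq_rate}
\rho=\frac1{\sqrt N}+\frac1{nL},\qquad\text{where } L=\sqrt{2\log(e+N/n^2)} .
\end{equation}

\item \textbf{Can any test do better?}
No valid test improves on the rate $\rho$, even if it may assume normality with known variance (Section \ref{sec_limit}).
For $N\ge n^{2+\epsilon}$ we also determine the best asymptotic power within a factor of two, which gives the exact leading constant of the detection threshold as the level tends to zero.
\end{itemize}

\subsection{Related work}

\textbf{Selection by one party:}
Selective inference \cite{fithian} conditions on a known selection rule.
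Di Tillio, Ottaviani and S{\o}rensen \cite{dos} showed that the largest observations from a pool of known size can be more informative than a random sample. The logarithmic gain in Theorem \ref{thm_classical} is an effect of this kind.
When the selection rule is arbitrary, Ma et al.\ \cite{ma} showed that withholding a constant fraction of a normal sample limits the accuracy for its mean to order $1/\sqrt{\log n}$.
We need no bound on the withheld fraction and obtain a far smaller rate, at the price of a second informed party.

\textbf{Selection by opposed parties:}
The idea that opposed parties can inform a naive judge goes back at least to Milgrom and Roberts \cite{mr} and Froeb and Kobayashi \cite{fk}.
It also underlies debate between AI systems \cite{irving}.
Our game is close to the feature debate of Kova\v{r}\'ik and Carey \cite{kc}, and Lemma \ref{lem_game} is essentially their observation that each side plays its strongest evidence.
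Cohen et al.\ \cite{ckns} design mechanisms by which two adversaries select a representative sample from a given population.
Our questions concern the finite-sample level and the optimal power of a test when the population is unknown.

\textbf{Short certificates of large counts:}
Hashing lets a prover show that a set is large by exhibiting few of its elements \cite{gs}.
The closest work to Section \ref{sec_race} is that of Chaidos, Kiayias, Reyzin and Zinovyev \cite{alba}, who give such certificates of nearly optimal length.
Our hash conditions are their Telescope construction, and the fact that $n$ elements resolve a count to relative accuracy $1/n$ comes from there.
Their verifier compares one count with public thresholds.
Our reader has no such thresholds, because both $N$ and the distribution are unknown.
We instead race two certificates against each other in order of absolute value, in the spirit of precedence tests \cite{nelson} and the knockoff filter \cite{bc}.
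The race gives validity without knowledge of the pool, as well as the factor $L$ in \eqref{eq_rate}. Our matching bound allows the second party to react to the first.

\section{Problem Setup}\label{sec_setup}

The \emph{pool} is a finite set $\Da\subset\Natural$ of dataset names, with $|\Da|=N\ge2n$.
The improvement of the new algorithm on dataset $i$ is $v_i$, and the $v_i$ are independent.
The reporter discloses a set $\Dp\subset\Da$ of $n$ datasets.
Having seen it, the inspector discloses a set $\Di\subseteq\Da\setminus\Dp$ of $n$ more.

\begin{assumption}{\rm (Information)}
Both parties know the pool and all its values.
The reader learns only the names and the true values of the $2n$ disclosed datasets.
Everyone sees a random seed $\omega$, which is independent of the values.
\end{assumption}

In practice, independence means that the seed is drawn after the algorithm and the pool are fixed.
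The tests in Section \ref{sec_classical} use no seed.

\subsection{Testing}

A \emph{test} is a measurable function $\psi$ of $(i,v_i)_{i\in\Dp}$, $(i,v_i)_{i\in\Di}$ and $\omega$ with values in $[0,1]$.
It is the probability that the reader declares the improvement significant.
When both parties select optimally, this probability is
\[
V(\Da)=\max_{\Dp}\min_{\Di}\psi .
\]

\begin{definition}{\rm (Level and power)}
A test is \emph{valid} at level $\alpha$ if $\Expect V(\Da)\le\alpha$ for every pool when $v_i\sim\Normal(0,1)$.
It is \emph{distribution-free} at level $\alpha$ if this holds whenever the $v_i$ have continuous, possibly different, distributions symmetric about zero.
Its \emph{power} on a pool is $\Expect V(\Da)$ when $v_i\sim\Normal(\mu,1)$ with $\mu>0$.
\end{definition}

Thus the inspector can enforce the level against every reporter, and the reporter can secure the power against every inspector.
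Throughout, $\alpha,\beta\in(0,1/2)$, and $\phi$ and $\bPhi$ are the standard normal density and survival function.
Our distribution-free tests are scale invariant, so for $\Normal(\mu,\sigma^2)$ with unknown $\sigma$ their guarantees hold with $\mu/\sigma$ in place of $\mu$.

\section{Standard $p$-values under Opposed Selection}\label{sec_classical}

Call a test \emph{classical} if it depends only on the multiset of the $2n$ disclosed values and is nondecreasing in each of them.
For such a test the reporter picks the top and the inspector picks the bottom (Lemma \ref{lem_game}).
We write $Y$ for the multiset of the $n$ largest and the $n$ smallest values in the pool.

\begin{theorem}{\rm (The $z$-test)}\label{thm_z}
Let $v_i\sim\Normal(\mu,1)$ and $Z=(2n)^{-1/2}\sum_{y\in Y}y$. For all $N\ge 2n$, all $t\ge0$ and either choice of sign,
\[
\Prob\bigl[\pm(Z-\mu\sqrt{2n})>t\bigr]\le\bPhi(t).
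\]
\end{theorem}

Hence the one-sided $z$-test is valid.
Moreover, whenever its power on $2n$ unbiased results is at least $1/2$, opposed selection cannot lower that power.

The test usually recommended for comparing two algorithms over several datasets is the Wilcoxon test \cite{demsar}.
Its statistic is $W(y_1,\dots,y_k)=\sum_{i\le j}\sgn(y_i+y_j)$, which is nondecreasing in each value.
If $|y_1|>\dots>|y_k|>0$, then $W=\sum_j(k+1-j)\sgn(y_j)$.
Let $W_0=\sum_{j=1}^{2n}(2n+1-j)\epsilon_j$ with independent fair signs $\epsilon_j$.
The test rejects when $W\ge w_\alpha$, where $w_\alpha>0$ is the least integer with $\Prob[W_0\ge w_\alpha]\le\alpha$.

\begin{theorem}{\rm (Signed rank tests)}\label{thm_wilcoxon}
Let $N\ge2n$, and let the $v_i$ have continuous distributions symmetric about zero.
\begin{enumerate}
\item[(a)] For every $t>0$, $\Prob[W(Y)\ge t]\le\Prob[W_0\ge t]$. Thus the uncorrected Wilcoxon test is distribution-free at level $\alpha$.
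\item[(b)] Let $\psi$ be a classical test that depends only on the signs of the values, listed in order of absolute value. If its size on unbiased data is $\alpha$, then $\Expect\psi(Y)\le2\alpha$. The constant $2$ cannot be reduced.
\end{enumerate}
\end{theorem}

To see the idea of (a), read the signs of the pool in order of decreasing absolute value.
Until one sign has appeared $n$ times, every dataset is disclosed, and the reader sees fair coin tosses.
After that, only the party that is behind has selections left, and it pulls the statistic back.
This could overshoot into the opposite tail.
For the Wilcoxon scores, the unimodality of the Gaussian binomial coefficients shows that it does not do so on balance.

\begin{theorem}{\rm (Power of classical tests)}\label{thm_classical}
Let $N\ge 2n$.
\begin{enumerate}
\item[(a)] Every classical test valid at level $\alpha$ has power at most $\alpha+\mu\sqrt{2n\log(N/n)}$.
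\item[(b)] There is $C=C(\alpha,\beta)$ such that the Wilcoxon test has power at least $1-\beta$ whenever $n\ge C$ and $\mu\ge C/\sqrt{n\log(N/n)}$.
\end{enumerate}
\end{theorem}

\section{Race Test}\label{sec_race}

A classical test sees about $n$ of the coin tosses just described.
The test in this section lets the reader decide a race over about $n^2$ tosses, while each party still discloses $n$ datasets.

\subsection{Certificates}

Fix integers $1\le m\le n$ and $\kappa\ge1$, and a number $a\in(0,1]$. Put
\[
K=\kappa m^2,\qquad d=\kappa m,\qquad a_+=a,\qquad a_-=1 .
\]
The seed supplies independent uniform variables $h^s(i_0,\dots,i_k)\in[0,1]$, one for each sign $s\in\{+,-\}$ and each finite sequence of natural numbers.
A \emph{chain} is a sequence $(i_0,i_1,\dots,i_m)$, where $i_0\in\{1,\dots,d\}$ and $i_1,\dots,i_m$ are names, with repetitions allowed.
It \emph{passes} for the sign $s$ if
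\begin{equation}\label{eq_pass}
h^s(i_0,\dots,i_k)\le\frac1K\quad(1\le k<m),\qquad h^s(i_0,\dots,i_m)\le\frac{a_s}{dK}.
\end{equation}
It is an \emph{$s$-certificate} if, in addition, $v_{i_1},\dots,v_{i_m}$ all have sign $s$.
Its \emph{strength} is $\min_{1\le k\le m}|v_{i_k}|$.
For a set $D$ of datasets, let $t_s(D)$ be the largest strength of an $s$-certificate with names in $D$, or $0$ if there is none.

\begin{definition}{\rm (Race test)}
The race test declares significance if $t_+(\Dp\cup\Di)>t_-(\Dp\cup\Di)$.
\end{definition}

The number $a$ is a handicap on the reporter, and we set it as follows.
Let $J_s$ be the least $j$ such that some chain with names in $\{1,\dots,j\}$ passes for $s$.
Independently, toss a coin whose log-odds of $+$ are $\lambda$, and let
\[
\Pi(\lambda)=\Prob[\text{the $J_+$-th plus comes before the $J_-$-th minus}].
\]
We take $a$ such that $\Pi(0)=\alpha$. Such a value exists by Lemma \ref{lem_race}, and it depends only on $\alpha$, $m$ and $\kappa$.

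\subsection{Adapting to the pool}

If $N$ is smaller than $m^2$, the race may not finish.
The reader can avoid this by using the minimum-label estimate of the size of a set \cite{cohen}.
Let the seed also supply independent standard exponential labels $g(i)$, $i\in\Natural$.
For $n\ge2$ and a constant $\gamma>0$, the \emph{adaptive race test} is the race test with
\[
\kappa=1,\qquad m=\min\bigl\{n-1,\lceil\gamma\hat N^{1/2}\rceil\bigr\},\qquad \hat N=1\Big/\min_{i\in\Dp\cup\Di}g(i).
\]
Either party can pin down $\hat N$ by disclosing the dataset with the smallest label.

\begin{theorem}{\rm (Level and power of the race test)}\label{thm_race}
\begin{enumerate}
\item[(a)] The race test and the adaptive race test are distribution-free at level $\alpha$.
\item[(b)] There are $\gamma$ and $C$, depending only on $\alpha$ and $\beta$, such that the adaptive race test has power at least $1-\beta$ whenever $n\ge2$, $N\ge\max(2n,C)$ and $\mu\ge C\rho$.
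\item[(c)] Fix $\epsilon,\theta>0$. Let $n\to\infty$, $N\ge n^{2+\epsilon}$ and $\mu=\theta/(nL)$. The race test with $m=n$ and $\kappa=\lceil\log n\rceil$ has power at least
\[
\frac{\alpha e^{2\theta}}{1-\alpha+\alpha e^{2\theta}}-o(1).
\]
\end{enumerate}
\end{theorem}

The reason for the rate is as follows.
The race is decided among the roughly $n^2$ largest absolute values, which are close to $L$.
There, positive values outnumber negative ones by a factor of about $e^{2\mu L}$.
Positive chains therefore outnumber negative chains by a factor of about $e^{2n\mu L}$.

Optimal selection does not require a search over all subsets.
Each party adds the datasets of its sign in order of absolute value and extends only those partial chains that satisfy \eqref{eq_pass}.
With probability $1-\delta$ this takes $O_{\alpha,\delta}(\kappa^2m^4)$ evaluations of $h$ (see the end of Appendix \ref{app_lemmas}).

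\section{Limits of All Tests}\label{sec_limit}

The next theorem places no restriction on how the test uses the names, the seed or the order of the two moves.

\begin{theorem}{\rm (Upper bound on power)}\label{thm_limit}
Consider any test that is valid at level $\alpha$, and any pool of size $N\ge 2n$.
\begin{enumerate}
\item[(a)] If $N\ge3n$ and $\mu=\theta/(nL)$ with $0<\theta<n/4$, then the power is at most
\[
\frac{\alpha e^{2\theta}}{1-4\theta/n}+\frac{\theta}{L^{3/2}} .
\]
\item[(b)] There is $c=c(\alpha)>0$ such that the power is less than $1/2$ whenever $\mu\le c\rho$.
\end{enumerate}
\end{theorem}

The proof turns a pool with a true improvement into a null pool by deleting a few datasets at random.
A winning report survives with probability at least $e^{-2\theta}$, and deletion gives the inspector no new options.

Theorems \ref{thm_race}(b) and \ref{thm_limit}(b) show that $\rho$ is the optimal rate, and that ignorance of the variance and of the shape of the null distribution costs only a constant.
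The full-pool rate $N^{-1/2}$ is reached if and only if $N/n^2$ is bounded.

In the regime of Theorem \ref{thm_race}(c), no valid test has limiting power above $\min(1,\alpha e^{2\theta})$, and the race test has at least half of this.
The smallest improvement that can be detected with power $1/2$ is
\[
\frac{\theta^*}{n\sqrt{2\log(N/n^2)}},\qquad
\frac12\log\frac1{2\alpha}-o(1)\le\theta^*\le\frac12\log\frac{1-\alpha}{\alpha}+o(1).
\]
For $\alpha=0.05$ the two bounds are about $1.15$ and $1.47$. Their ratio tends to one as $\alpha\to0$.

\section{Conclusion}

We studied an inspector who selects against the reporter.
With such an inspector, two standard tests need no correction, and the reader needs no estimate of the number of datasets.
A test designed for this game detects improvements of order less than $1/n$ when the pool is large.

These guarantees require an inspector who can evaluate the whole pool and actually opposes the claim.
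The null hypothesis of our distribution-free tests is symmetry, which is stronger than a zero mean, and the power results assume normality.
We leave two questions open.
\begin{itemize}
\item \textbf{Student's $t$-test:} Its statistic is not monotone, so the parties need not select the extremes. We do not know whether its usual critical values remain valid.
\item \textbf{Exact power:} At a fixed level, a factor of at most two remains between Theorems \ref{thm_race}(c) and \ref{thm_limit}(a).
\end{itemize}

\begin{thebibliography}{MVB+24}
\bibitem[BC15]{bc} R.~F. Barber and E.~J. Cand\`es. Controlling the false discovery rate via knockoffs. \emph{Annals of Statistics}, 43, 2015.
\bibitem[BLM13]{blm} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[CKNS26]{ckns} A. Cohen, A. Klement, Z. Neeman, and E. Solan. Adversarial selection. arXiv:2603.24727, 2026.
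\bibitem[CKRZ24]{alba} P. Chaidos, A. Kiayias, L. Reyzin, and A. Zinovyev. Approximate lower bound arguments. In \emph{EUROCRYPT}, 2024. IACR ePrint 2023/1655.
\bibitem[Coh97]{cohen} E. Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{Journal of Computer and System Sciences}, 55, 1997.
\bibitem[D+21]{lottery} M. Dehghani et al. The benchmark lottery. arXiv:2107.07002, 2021.
\bibitem[Dem06]{demsar} J. Dem\v{s}ar. Statistical comparisons of classifiers over multiple data sets. \emph{Journal of Machine Learning Research}, 7, 2006.
\bibitem[DOS21]{dos} A. Di Tillio, M. Ottaviani, and P.~N. S{\o}rensen. Strategic sample selection. \emph{Econometrica}, 89, 2021.
\bibitem[FK96]{fk} L.~M. Froeb and B.~H. Kobayashi. Naive, biased, yet Bayesian: Can juries interpret selectively produced evidence? \emph{Journal of Law, Economics, and Organization}, 12, 1996.
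\bibitem[FST14]{fithian} W. Fithian, D. Sun, and J. Taylor. Optimal inference after model selection. arXiv:1410.2597, 2014.
\bibitem[GS86]{gs} S. Goldwasser and M. Sipser. Private coins versus public coins in interactive proof systems. In \emph{STOC}, 1986.
\bibitem[ICA18]{irving} G. Irving, P. Christiano, and D. Amodei. AI safety via debate. arXiv:1805.00899, 2018.
\bibitem[KC19]{kc} V. Kova\v{r}\'ik and R. Carey. (When) is truth-telling favored in AI debate? arXiv:1911.04266, 2019.
\bibitem[KM18]{km} J. Komiyama and T. Maehara. A simple way to deal with cherry-picking. arXiv:1810.04996, 2018.
\bibitem[MR86]{mr} P. Milgrom and J. Roberts. Relying on the information of interested parties. \emph{RAND Journal of Economics}, 17, 1986.
\bibitem[MVB+24]{ma} T. Ma, K.~A. Verchand, T.~B. Berrett, T. Wang, and R.~J. Samworth. Estimation beyond missing (completely) at random. arXiv:2410.10704, 2024.
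\bibitem[Nel63]{nelson} L.~S. Nelson. Tables for a precedence life test. \emph{Technometrics}, 5, 1963.
\bibitem[Pro82]{proctor} R.~A. Proctor. Solution of two difficult combinatorial problems with linear algebra. \emph{American Mathematical Monthly}, 89, 1982.
\end{thebibliography}

\appendix

\section{Lemmas}\label{app_lemmas}

We rely on three known results.

\begin{fact}{\rm (Gaussian inequalities \cite{blm})}\label{fact_gauss}
Let $X$ be a standard normal vector and let $F$ be $1$-Lipschitz. Then $\Var F(X)\le1$. If $0$ is a median of $F(X)$, then $\Prob[F(X)>t]\le\bPhi(t)$ for $t\ge0$.
If $f$ is the density of $\Normal(\mu,1)$ and $\tilde f$ is a density such that $u=\log(\tilde f/f)$ is Lipschitz, then $\KL(\tilde f\,\|\,f)\le\frac12\int(u')^2\tilde f$.
\end{fact}

\begin{fact}{\rm (Harris's inequality \cite{blm})}\label{fact_harris}
Two bounded nondecreasing functions of the same independent random variables have nonnegative covariance.
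\end{fact}

\begin{fact}{\rm (Sylvester's theorem, see \cite{proctor})}\label{fact_sylvester}
For $0\le k\le M$, the sum of a uniformly random $k$-element subset of $\{1,\dots,M\}$ has a symmetric unimodal distribution on the integers.
\end{fact}

From now on, $x_1,\dots,x_N$ are the values of the pool in order of decreasing absolute value, and $\epsilon_j=\sgn(x_j)$.
Almost surely there are no ties and no zeros.
We put $Y_0=\{x_1,\dots,x_{2n}\}$.
Under a symmetric null, the $\epsilon_j$ are independent fair signs given the absolute values, so $W(Y_0)$ has the law of $W_0$.

\begin{lemma}{\rm (Optimal selection)}\label{lem_game}
For a classical test, $V(\Da)=\psi(Y)$, and this is nondecreasing in each $v_i$.
\end{lemma}
\begin{proof}
If the reporter discloses the $n$ largest values, the other $n$ disclosed values dominate the $n$ smallest after sorting. Hence $V\ge\psi(Y)$.
After any report, the inspector can make the union contain the $n$ smallest values, which gives $V\le\psi(Y)$ in the same way.
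Finally, order statistics are nondecreasing in each $v_i$.
\end{proof}

\begin{lemma}{\rm (Structure of $Y$)}\label{lem_stop}
Let $\tau$ be the first time that one sign has appeared $n$ times in $\epsilon_1,\epsilon_2,\dots$, and let $\Ev$ be the event that this sign is $+$.
Put $r=2n-\tau=|\epsilon_1+\dots+\epsilon_\tau|\in\{1,\dots,n\}$.
On $\Ev$, the multiset $Y$ consists of $x_1,\dots,x_\tau$ and the $r$ smallest of $x_{\tau+1},\dots,x_N$. Moreover, on $\Ev$,
\[
W(Y)=A+B,\qquad W(Y_0)=A+B_0,\qquad A=\sum_{j\le\tau}(2n+1-j)\epsilon_j,
\]
where $B$ and $B_0$ are integers of equal parity that depend only on $r$ and $x_{\tau+1},\dots,x_N$, and
\[
-r(r+1)/2\le B\le B_0\le r(r+1)/2 .
\]
On both $\Ev$ and its complement, $|W(Y)-W(Y_0)|\le r(r+1)$.
\end{lemma}
\begin{proof}
On $\Ev$, the $n$ positive values among $x_1,\dots,x_\tau$ are the $n$ largest in the pool, and the $n-r$ negative ones are the $n-r$ smallest. This identifies $Y$.
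Let $B$ be the statistic $W$ of the $r$ smallest of $x_{\tau+1},\dots,x_N$, and let $B_0=W(x_{\tau+1},\dots,x_{2n})$.
Both are signed sums of $1,\dots,r$, and $B\le B_0$ because $W$ is nondecreasing.
Negating all values exchanges $\Ev$ with its complement and gives the last claim.
\end{proof}

\begin{lemma}{\rm (Signs under the alternative)}\label{lem_signs}
Let $v_i\sim\Normal(\mu,1)$. Given the absolute values, the $\epsilon_j$ are independent with log-odds $2\mu|x_j|$.
If $1\le R\le N/4$ is an integer and $\ell=\bPhiInv(R/N)$, then $\Prob[|x_R|<\ell]\le2/R$.
Also $\ell\ge c_0\sqrt{\log(N/R)}$ for an absolute constant $c_0>0$, and $\ell\sim\sqrt{2\log(N/R)}$ as $N/R\to\infty$.
\end{lemma}
\begin{proof}
The first claim follows from $\phi(x-\mu)/\phi(-x-\mu)=e^{2\mu x}$.
Since $\Prob[|v_i|\ge\ell]\ge2R/N$, the number of such $i$ dominates a binomial variable with mean $2R$ and variance at most $2R$. Chebyshev's inequality gives the second claim.
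The function $\bPhiInv(p)/\sqrt{\log(1/p)}$ is continuous and positive on $(0,1/4]$ and tends to $\sqrt2$ as $p\to0$, which gives the rest.
\end{proof}

The last two lemmas concern the race. Tightness and convergence in them are uniform in all parameters not declared fixed.

\begin{lemma}{\rm (Time of the first certificate)}\label{lem_first}
For $s\in\{+,-\}$ let $\Lambda_s=a_s(J_s/K)^m$.
The variables $\log\Lambda_s$ are tight over $m,\kappa\ge1$ and $a\in(0,1]$.
As $\kappa\to\infty$, $\Lambda_s$ converges in law to a standard exponential variable.
\end{lemma}
\begin{proof}
It suffices to treat $s=+$, and we drop the subscript.
Fix an integer $j\ge1$ and put $x=j/K$.
Let $Z_k$ count the sequences $(i_0,\dots,i_k)$ with names in $\{1,\dots,j\}$ that satisfy the first $k$ conditions of \eqref{eq_pass}.
Then $Z_0=d$, and for $1\le k<m$ the conditional law of $Z_k$ given $Z_{k-1}$ is $\mathrm{Bin}(jZ_{k-1},1/K)$. Therefore
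\[
\Expect Z_k=dx^k,\qquad \Var\frac{Z_k}{\Expect Z_k}\le\Var\frac{Z_{k-1}}{\Expect Z_{k-1}}+\frac1{dx^k}.
\]
The number of chains that reach the last condition is $H=jZ_{m-1}$. Each of them passes independently with probability $p=a/(dK)$. Thus
\begin{equation}\label{eq_moments}
\Prob[J>j]=\Expect(1-p)^H,\qquad p\,\Expect H=ax^m,\qquad \Var\frac{H}{\Expect H}\le\frac1d\sum_{k=1}^{m-1}x^{-k}.
\end{equation}

Given $u>0$, take $j=\lfloor K(u/a)^{1/m}\rfloor$, so that $\Lambda>u$ if and only if $J>j$.
The union bound gives $\Prob[\Lambda\le u]\le ax^m\le u$, which also holds if $j=0$.
For $j\ge1$ we have
\begin{equation}\label{eq_round}
u\ge ax^m\ge u\bigl(j/(j+1)\bigr)^m\ge ue^{-m/j}.
\end{equation}
If $u>e$, then $j\ge K\ge m$, so $x^m\ge ax^m\ge u/e>1$.
The variance in \eqref{eq_moments} is then at most $1/(m(x-1))\le1/(m\log x)\le1/\log(u/e)$.
Applying Chebyshev's inequality to the event $H<\Expect H/2$, we get
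\[
\Prob[\Lambda>u]\le e^{-u/(2e)}+\frac4{\log(u/e)} .
\]
This proves tightness.

Now fix $u$ and let $\kappa\to\infty$.
Since $j\ge\kappa m^2\min(1,u)-1$, we have $m/j\to0$, and $ax^m\to u$ by \eqref{eq_round}.
In particular $x^{-m}\le1/(ax^m)$ stays bounded.
The variance in \eqref{eq_moments} is at most $\max(1,x^{-m})/\kappa\to0$.
Hence $pH\to u$ in probability. As $p\to0$, it follows that $\Prob[\Lambda>u]\to e^{-u}$.
\end{proof}

\begin{lemma}{\rm (The race)}\label{lem_race}
Fix $\alpha$. For all $m$ and $\kappa$ there is $a\in(0,1]$ with $\Pi(0)=\alpha$. For any such choice:
\begin{enumerate}
\item[(i)] $a$ is bounded away from zero, and $(J_++J_-)/K$ is tight;
\item[(ii)] for each $\delta>0$ there is $C(\alpha,\delta)$ such that $m\lambda\ge C(\alpha,\delta)$ implies $\Pi(\lambda)\ge1-\delta$;
\item[(iii)] if $\kappa\to\infty$ and $m\lambda\to2\theta$ for a fixed $\theta$, then $\Pi(\lambda)\to\alpha e^{2\theta}/(1-\alpha+\alpha e^{2\theta})$.
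\end{enumerate}
\end{lemma}
\begin{proof}
The variable $J_+$ is finite almost surely, and each $\Prob[J_+=j]$ is a polynomial in $a$. By Scheff\'e's lemma, $\Pi(0)$ is continuous in $a\in(0,1]$.
It equals $1/2$ at $a=1$ by symmetry. It tends to $0$ as $a\to0$, because then $J_+\to\infty$ in probability. So it takes the value $\alpha$.

Let $G^+_j$ and $G^-_j$ be the arrival times of two independent unit-rate Poisson processes, independent of $J_\pm$.
Merging plus signs at the times $e^{-\lambda}G_j^+$ with minus signs at the times $G_j^-$ gives independent tosses with log-odds $\lambda$.
Hence $\Pi(\lambda)=\Prob[e^{-\lambda}G^+_{J_+}<G^-_{J_-}]$, that is,
\begin{equation}\label{eq_T}
\Pi(\lambda)=\Prob[T<\log a+m\lambda],\qquad T=\log\frac{\Lambda_+}{\Lambda_-}+\xi_+-\xi_-,\qquad \xi_s=m\log\frac{G^s_{J_s}}{J_s}.
\end{equation}
The variables $\sqrt j\log(G_j^s/j)$, $j\ge1$, are tight by the central limit theorem.
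Also $J_s\ge K\min(1,\Lambda_s)$, so $m/\sqrt{J_s}\le(\kappa\min(1,\Lambda_s))^{-1/2}$.
By Lemma \ref{lem_first}, $\xi_s$ is tight and tends to zero in probability as $\kappa\to\infty$.
Thus $T$ is tight over $m$, $\kappa$ and $a$.
As $\kappa\to\infty$, it converges to the logarithm of a ratio of two independent standard exponential variables, whose distribution function is $e^t/(1+e^t)$.

Since $\Prob[T<\log a]=\alpha$, tightness bounds $\log a$ from below in terms of $\alpha$ alone.
Together with $J_s\le K\max(1,\Lambda_s/a)$ this gives (i), and together with \eqref{eq_T} it gives (ii).
As $\kappa\to\infty$, the same equation forces $a\to\alpha/(1-\alpha)$, and (iii) follows from \eqref{eq_T}.
\end{proof}

These lemmas also bound the cost of selection.
Exploring all partial chains on the first $j=xK$ names takes $j\sum_{k<m}Z_k$ evaluations of $h$, with mean at most $dKm\max(1,x^m)=\kappa^2m^4\max(1,x^m)$.
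The search stops by $j=J_s$, and $(J_s/K)^m=\Lambda_s/a_s$ is tight.
Markov's inequality now gives the bound stated in Section \ref{sec_race}.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm_z}}

\begin{proof}
Regard $Z$ as a function of $v\in\mathbb R^N$.
Sorting does not increase Euclidean distances, and $Z$ is the inner product of the sorted vector with a unit vector. So $Z$ is $1$-Lipschitz.
It is also odd, and therefore has median $0$ when $\mu=0$.
Adding $\mu$ to every coordinate adds $\mu\sqrt{2n}$ to $Z$.
Apply Fact \ref{fact_gauss} to $Z$ and to $-Z$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_wilcoxon}}

\begin{proof}
Condition on the absolute values throughout, and use the notation of Lemma \ref{lem_stop}.

(a) Condition further on $\Ev$, on $r$, and on all signs after time $\tau$. This fixes $B$ and $B_0$.
We have $\epsilon_\tau=+1$, and the positions of the earlier plus signs form a uniformly random $(n-1)$-element subset of $\{1,\dots,\tau-1\}$.
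The variable $A$ is a constant minus twice the sum of these positions.
By Fact \ref{fact_sylvester}, it is symmetric and unimodal on either the even or the odd integers.

The center of $A$ is its mean $\bar A$.
The sign $\epsilon_\tau$ has weight $r+1$. The earlier weights are $r+2,\dots,2n$, and among their signs there are $r-1$ more pluses than minuses. Therefore
\[
\bar A=(r+1)+(r-1)\frac{2n+r+2}{2}\ge\frac{r(r+1)}2,\qquad\text{and so}\quad \bar A+B\ge0 .
\]
We claim that for every integer $b\ge B$ and every $t>0$,
\begin{equation}\label{eq_shift}
\Prob[|A+b|<t]\ge\Prob[|A+b+2|<t].
\end{equation}
Let $u$ be the largest integer less than $t$ with the parity of $A+b$. If $u<0$, both sides vanish. Otherwise their difference is
\[
\Prob[A+b=u]-\Prob[A+b=-u-2].
\]
This is nonnegative, because $u$ is closer than $-u-2$ to the center $\bar A+b\ge0$.

Applying \eqref{eq_shift} for $b=B,B+2,\dots,B_0-2$ gives $\Prob[|W(Y)|\ge t]\le\Prob[|W(Y_0)|\ge t]$ under our conditioning.
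Averaging proves this given $\Ev$, and negating all signs proves it given the complement.
Both $W(Y)$ and $W(Y_0)$ are symmetric about zero, so halving gives (a).

(b) Both $\psi(Y)$ and $\one_\Ev$ are nondecreasing functions of the signs, and $\Prob[\Ev]=1/2$.
On $\Ev$ we have $\psi(Y)\le\psi(Y_0)$, by the description of $Y$ in Lemma \ref{lem_stop}. Fact \ref{fact_harris} yields
\[
\tfrac12\Expect\psi(Y)\le\Expect[\psi(Y)\one_\Ev]\le\Expect\psi(Y_0)=\alpha .
\]
For sharpness, fix $k\ge1$ and let $n\ge k$. Reject when at least $n$ values are positive and the $k$ values of largest absolute value are all positive.
The second condition says that the $k$-th largest value and the smallest value have a positive sum, so the test is classical.
Its size on unbiased data tends to $2^{-k-1}$ as $n\to\infty$.
On the other hand, for each $n$ we have $\Expect\psi(Y)\to2^{-k}$ as $N\to\infty$, since $Y$ contains $x_1,\dots,x_k$ and, with probability tending to one, $n$ positive values.
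\end{proof}

\subsection{Proof of Theorem \ref{thm_classical}}

\begin{proof}
(a) Take $v_i\sim\Normal(0,1)$ and $S=\sum_iv_i$.
The power at $\mu$ is $\Expect\psi(Y+\mu)$. Differentiating the normal density gives
\[
\frac{d}{d\mu}\Expect\psi(Y+\mu)=\Expect\bigl[(\psi(Y+\mu)-\tfrac12)\,\Expect[S\mid Y]\bigr]\le\tfrac12\sqrt I,\qquad I=\Var\Expect[S\mid Y].
\]
It suffices to show that $I\le8n\log(N/n)$.
Let $k=N-2n$. If $k=0$, then $I=2n$ and the bound holds.
Otherwise, given $Y$, the $k$ undisclosed values taken in random order are i.i.d.\ truncated normal variables, with some variance $s^2$.
Let $M$ be their sum and $Q$ their sum of squares. Then
\[
\Var(S\mid Y)=ks^2\ge(k-1)s^2=\Expect[Q-M^2/k\mid Y].
\]
As a function of $v$, $M$ is odd and $\sqrt k$-Lipschitz, so $\Expect M^2\le k$ by Fact \ref{fact_gauss}. Thus
\[
I=N-\Expect\Var(S\mid Y)\le N-\Expect Q+1=\Expect\sum_{y\in Y}y^2+1 .
\]
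By Jensen's inequality and $\Expect e^{v_i^2/4}=\sqrt2$,
\[
\exp\Bigl(\frac1{8n}\Expect\sum_{y\in Y}y^2\Bigr)\le\frac1{2n}\Expect\sum_{y\in Y}e^{y^2/4}\le\frac{N}{\sqrt2\,n}.
\]
Hence $I\le8n\log(N/n)-4n\log2+1\le8n\log(N/n)$.

(b) Put $D=4(\sqrt{8/\alpha}+\sqrt{24/\beta}+2)$ and $b=D/\sqrt n$. Take $C$ large enough that $b\le1/2$.
Apply Lemma \ref{lem_signs} with $R=\lceil n/4\rceil\le n/2\le N/4$.
If $C\ge2D/c_0$, then $\mu\ell\ge2b$.
Condition on absolute values with $|x_R|\ge\ell$, which excludes probability at most $8/n$.
The first $R$ signs then have means at least $\tanh(2b)\ge b$, and the others have nonnegative means.
Since $W(Y)$ is nondecreasing in the signs, we may assume that these means are exactly $b$ and $0$.

Now $\Expect W(Y_0)\ge nRb\ge Dn^{3/2}/4$ and $\Var W(Y_0)\le8n^3$.
By Chebyshev's inequality, with probability at least $1-\beta/3$,
\[
W(Y_0)\ge(\sqrt{8/\alpha}+2)n^{3/2}\ge w_\alpha+n^{3/2},
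\]
where the last step is Chebyshev's inequality for $W_0$.
By Lemma \ref{lem_stop}, $W(Y)\ge W(Y_0)-2r^2$ and $r\le\max_{j\le2n}|\epsilon_1+\dots+\epsilon_j|$.
Doob's inequality gives $\Expect r^2\le2(Rb)^2+16n\le(2D^2+16)n$.
So $2r^2>n^{3/2}$ has probability at most $(4D^2+32)/\sqrt n$.
The three error probabilities sum to at most $\beta$ when $C$ is large.
\end{proof}

\subsection{Proof of Theorem \ref{thm_race}}

\begin{proof}
We first solve the game.
The reporter can disclose a strongest $+$-certificate of the pool, if there is one. The union then has the same $t_+$ as the pool, and its $t_-$ is at most that of the pool.
After any report, the inspector can do the same with the signs reversed. Hence
\begin{equation}\label{eq_value}
V(\Da)=\one\{t_+(\Da)>t_-(\Da)\}.
\end{equation}
In the adaptive test we have $m\le n-1$, so either party can also include the dataset with the smallest label in the pool.
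Thus \eqref{eq_value} holds with $m$ computed from the whole pool.
This $m$ is independent of the values and of $h$, and we condition on it.

List the names of sign $s$ in order of decreasing absolute value, followed by all other natural numbers.
Define $J_s$ as in Section \ref{sec_race}, with this list in place of $1,2,\dots$.
The variables $h$ are i.i.d.\ and independent of the values.
So $J_+$ and $J_-$ have the same laws as before, and they are independent of each other and of the values.
By \eqref{eq_value}, $V(\Da)=1$ exactly when $\epsilon_1,\dots,\epsilon_N$ contains a $J_+$-th plus that is preceded by fewer than $J_-$ minuses.

(a) Under a symmetric null the signs are fair. Extending them by further fair tosses shows that $\Expect V(\Da)\le\Pi(0)=\alpha$.

For the power, let $1\le R\le N/4$ be an integer and $\ell=\bPhiInv(R/N)$.
When $J_++J_-\le R$, the outcome is a nondecreasing function of $\epsilon_1,\dots,\epsilon_R$.
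When $|x_R|\ge\ell$, these signs dominate independent tosses with log-odds $2\mu\ell$. Lemma \ref{lem_signs} therefore gives
\begin{equation}\label{eq_power}
\Expect V(\Da)\ge\Pi(2\mu\ell)-\Prob[J_++J_->R]-2/R .
\end{equation}

(b) Here $K=m^2$. By Lemma \ref{lem_race}(i), there is an integer $C_1\ge8/\beta$ with $\Prob[J_++J_->C_1m^2]\le\beta/4$ for all $m$.
The ratio $N/\hat N$ is standard exponential, so there is $b=b(\beta)$ such that $N/b^2\le\hat N\le b^2N$ with probability at least $1-\beta/4$.
Work on this event. Set $\gamma=1/(4b\sqrt{C_1})$ and assume $N\ge16C_1$. Then
\[
\min\Bigl\{\frac n2,\frac{\gamma\sqrt N}{b}\Bigr\}\le m\le\frac{\sqrt N}{4\sqrt{C_1}}+1\le\frac{\sqrt N}{2\sqrt{C_1}} .
\]
For $R=C_1m^2$ we obtain $N/R\ge\max\{4,N/(C_1n^2)\}$.
Lemma \ref{lem_signs} then gives $\ell\ge c_1L$, and hence
\[
m\ell\ge c_2\min\{nL,\sqrt N\}\ge c_2/\rho,
\]
where $c_1,c_2>0$ depend only on $\alpha$ and $\beta$.
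If $\mu\ge C\rho$ with $C$ large, Lemma \ref{lem_race}(ii) gives $\Pi(2\mu\ell)\ge1-\beta/4$.
By \eqref{eq_power}, the conditional power is at least $1-3\beta/4$, and so the power is at least $1-\beta$.

(c) Take $R=\kappa K=\kappa^2n^2$.
Since $N\ge n^{2+\epsilon}$, we have $N/R\to\infty$ and $\log(N/R)\sim\log(N/n^2)$.
Thus $\ell\sim L$ and $2m\mu\ell\to2\theta$.
The last two terms of \eqref{eq_power} tend to zero by Lemma \ref{lem_race}(i), and Lemma \ref{lem_race}(iii) gives the limit of the first.
\end{proof}

\subsection{Proof of Theorem \ref{thm_limit}}

\begin{proof}
(a) Note that $\mu L=\theta/n<1/4$. We first replace the alternative by one with a bounded likelihood ratio. Let
\[
\chi(x)=\max\{-L,\min\{x,L\}\},\qquad \tilde f(x)=\frac{\phi(x)e^{\mu\chi(x)}}{\int\phi e^{\mu\chi}},\qquad f(x)=\phi(x-\mu).
\]
The denominator is at least $1$ by Jensen's inequality. So $\tilde f$ gives the set $\{|x|>L\}$ mass at most $2e^{\mu L}\bPhi(L)\le4\bPhi(L)$.
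The derivative of $\log(\tilde f/f)$ is $-\mu\one\{|x|>L\}$, and Fact \ref{fact_gauss} gives $\KL(\tilde f\,\|\,f)\le2\mu^2\bPhi(L)$.
Moreover, $\bPhi(L)\le e^{-L^2/2}/L\le n^2/(NL)$.
By Pinsker's inequality, the total variation distance between the $N$-fold products of $f$ and $\tilde f$ is at most
\begin{equation}\label{eq_tv}
\mu\sqrt{N\bPhi(L)}\le\frac{n\mu}{\sqrt L}=\frac\theta{L^{3/2}} .
\end{equation}

Now let the values have density $\tilde f$, and write $\tilde\Expect$ for the expectation.
Keep each dataset $i$ independently with probability
\[
\pi(v_i)=e^{-\mu(\chi(v_i)+L)}\in[e^{-2\mu L},1],
\]
and let $D$ be the set of those kept.
The product $\pi\tilde f$ is proportional to $\phi$.
Hence, given $D$, the values in $D$ are independent standard normal variables, and they are independent of $\omega$.
Validity on each possible pool $D$ gives
\begin{equation}\label{eq_null}
\tilde\Expect\bigl[V(D)\one\{|D|\ge2n\}\bigr]\le\alpha .
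\end{equation}

Let $\Dp^*$ be the first optimal report for the whole pool, in some fixed order of the subsets.
Suppose that $\Dp^*\subseteq D$ and $|D|\ge2n$.
Then the reporter can use $\Dp^*$ in the pool $D$, and every reply available in $D$ is also available in $\Da$. So $V(D)\ge V(\Da)$.

Condition on all the values and on $\omega$.
The set $\Dp^*$ is kept with probability at least $e^{-2n\mu L}=e^{-2\theta}$.
The number of deletions among the other $N-n$ datasets is independent of this event and has mean at most $2\mu L(N-n)$.
By Markov's inequality and $N\ge3n$, it exceeds $N-2n$ with probability at most $4\mu L=4\theta/n$.
Therefore \eqref{eq_null} implies
\[
e^{-2\theta}(1-4\theta/n)\,\tilde\Expect V(\Da)\le\alpha .
\]
Combining this with \eqref{eq_tv} proves (a).

(b) Suppose first that $N^{-1/2}\ge1/(2nL)$. Then $\mu\le c\rho$ implies $\mu\sqrt N\le3c$.
Since $V(\Da)$ is a randomized test of level $\alpha$ based on all $N$ values, the Neyman--Pearson lemma bounds its power by $\bPhi(\bPhiInv(\alpha)-3c)$.

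Otherwise $N>4n^2L^2\ge3n$ and $\theta=n\mu L\le3c/2$.
For $c<1/6$, part (a) bounds the power by $\alpha e^{3c}/(1-6c)+3c/2$.
Both bounds tend to $\alpha<1/2$ as $c\to0$.
\end{proof}

\end{document}
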